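\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PSD}{\mathrm{PSD}}

\title{The Polynomial Stein Discrepancy Beyond Gaussian Targets:\\
Sharp Rates for Moment Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial Stein discrepancy (PSD) of order $r$ is a linear-time measure of sample quality. For a Gaussian target it is known to vanish exactly when the first $r$ moments are correct. We extend this result to non-Gaussian targets and arbitrary approximating distributions, including empirical ones. If the score of a target on $\R^d$ is Lipschitz and dissipative, every distribution with zero PSD lies within $2$-Wasserstein distance $O(r^{-1/2})$ of it. For well-conditioned log-concave targets the worst-case error has exact order $d/\sqrt{r+d}$, even for the mean. Smoother scores give faster rates for moments. The discrepancies of all orders together determine moment convergence for targets with exponential tails, and can fail to do so for heavier tails. For a regular non-Gaussian posterior based on $N$ observations, the largest undetected error in the $k$th standardised moments has exact order $N^{-(2\lfloor r/2\rfloor-k)/2}$. Thus $r=4$ is the lowest order that certifies the posterior covariance as the data set grows.
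\end{abstract}

\section{Introduction}

Scalable Bayesian samplers are often biased, so their output has to be compared with the target by a method that does not presume convergence. Stein discrepancies \citep{GM15} compare an approximation $Q$ with a target $P$ using only the score of $P$. With an infinite-dimensional set of test functions they can control weak convergence \citep{GM17,HM18} and Wasserstein convergence \citep{GDVM19,KBGM}. The versions known to control moments require a linear program or a number of kernel evaluations that is quadratic in the sample size.

\citet{SSDS} proposed the polynomial Stein discrepancy (PSD), whose test functions are the polynomials of degree at most $r$ familiar from zero-variance control variates \citep{AC99,MSI13}. Its cost is linear in the sample size. Their main result, Proposition~1, is that for Gaussian $P$ the PSD is zero if and only if $P$ and $Q$ have the same moments up to order $r$. Related exactness results appear in \citet{LW18} and \citet{South22}, and \citet{Nguyen26} recently characterised the zeros of a first-order variant. All of these results concern Gaussian targets. Their relevance to a real posterior is argued through the Bernstein--von Mises limit, without an error bound.

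There are two obstacles to such a bound. First, the Stein operator of a non-Gaussian target does not preserve polynomials of a given degree, so the equations tested by PSD do not close. For polynomial drifts, \citet{Kuntz16} combine these equations with semidefinite constraints to bound stationary moments numerically, but have no general guarantee of convergence. Second, $Q$ is usually discrete, so approximating the solution of a Stein equation in $L^2(P)$ does not suffice. Rates are known for the different problem in which the moments themselves are assumed to match \citep{KV17}. For sub-Gaussian laws on the line, $r$ matching moments give $1$-Wasserstein distance $O(r^{-1/2})$ \citep{RW19}, and this is sharp \citep{NWR22}.

We prove what are, to our knowledge, the first moment guarantees for PSD with non-Gaussian targets. Theorem~\ref{thm:main} covers Lipschitz dissipative scores, including multimodal targets, and reduces to the result of \citet{SSDS} in the Gaussian case. Theorem~\ref{thm:sharp} shows that its rate is optimal jointly in the order and the dimension. Theorem~\ref{thm:smooth} treats other tails and higher smoothness, and leads to a description of the convergence that PSD determines, a question raised by \citet{SSDS}. Theorem~\ref{thm:bvm} gives the exact accuracy of a fixed order as the number of observations grows.

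The proofs use several established ideas. Smoothing with a band-limited kernel before taking a Taylor expansion is the FT-mollification of \citet{KNW10} and \citet{DKN10}. We combine it with an energy estimate of the kind used by \citet{BKS14} to compare stationary laws of diffusions. The lattice lower bound starts from the closeness of discrete and continuous Gaussian moments \citep{Ban93,DK22}. The large-data upper bound uses a perturbation expansion of a Poisson equation, as in \citet{RS19}.

Section~\ref{sec:back} fixes notation and assumptions. The results are stated in Section~\ref{sec:results} and applied to standard models in Section~\ref{sec:ex}. Section~\ref{sec:conc} discusses their limitations. Longer proofs are in the appendices.

\section{Background}\label{sec:back}

The target $P$ has a positive $C^2$ density $p$ on $\R^d$, with score $u=\nabla\log p$. We write $Qf$ for $\int f\,dQ$, $|x|$ for the Euclidean norm, $x[i]$ for the $i$th coordinate, $W_2$ for the $2$-Wasserstein distance and $\Pi_r$ for the polynomials of degree at most $r$. Put $\bar r=2\lfloor r/2\rfloor$. The letter $C$ denotes absolute constants, and $K$ denotes constants with the dependence indicated in each statement. Both may change from line to line.

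\subsection{The Polynomial Stein Discrepancy}

Let $\A g=\Delta g+u\cdot\nabla g$ be the second order Langevin--Stein operator and let $\tau=(\A x^\alpha)_{1\le|\alpha|\le r}$ be the vector of Stein features. For a probability measure $Q$,
\[
\PSD_r(Q)=|Q\tau| ,
\]
with $\PSD_r(Q)=\infty$ unless $|x|^r$ and $\tau$ are $Q$-integrable. For an empirical measure, $\PSD_r^2$ is the V-statistic of \citet{SSDS}. The distributions that PSD cannot distinguish from $P$ form the set
\[
\Z_r(P)=\{Q:\PSD_r(Q)=0\}.
\]
Membership of $\Z_r(P)$ is preserved when $P$ and $Q$ are translated or dilated together. Moment errors are measured by
\[
M_k(Q,P)=\Big(\sum_{1\le|\alpha|\le k}(Qx^\alpha-Px^\alpha)^2\Big)^{1/2}.
\]

\subsection{Conditions on the Target}

For $a>0$ and an integer $s\ge1$ we consider the following conditions.
\begin{itemize}
\item[(D$_a$)] There are $m>0$ and $B\ge0$ with $x\cdot u(x)\le B-m|x|^a$ for all $x$. We put $D=d+B$.
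\item[(S$_s$)] The score is $C^s$, and its derivatives of orders $0,\dots,s$ are bounded by $H(1+|x|^b)$ for some $H,b\ge1$.
\end{itemize}
Under these conditions $p(x)=O(e^{-c|x|^a})$ for some $c>0$, and integration by parts gives $P\in\Z_r(P)$ for all $r$. Every log-concave target satisfies (D$_1$).

If (D$_a$) holds with $a\ge1$, then $P$ satisfies a Poincar\'e inequality \citep{BBCG08}. If (D$_2$) holds and $u$ is Lipschitz, then $P$ satisfies a log-Sobolev inequality $\mathrm{KL}(\nu\,|\,P)\le\frac\lambda2\,\nu|\nabla\log(d\nu/dP)|^2$ for some finite $\lambda$ \citep{CGW10}. By \citet{OV00} this implies
\begin{equation}\label{eq:OV}
W_2(\nu,P)^2\le\lambda^2\,\nu|\nabla\log(d\nu/dP)|^2 .
\end{equation}
An $m$-strongly log-concave target with mode at the origin has $B=0$ and $\lambda\le1/m$ \citep{BGL14}.

The size of PSD depends on the scaling of the monomials, so we normalise it by the fluctuations of the features under $P$:
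\[
c_r(P)=\inf_{|\beta|=1,\ t\in\R}P|\beta\cdot\tau-t|,\qquad
\theta_r(Q)=\frac{\PSD_r(Q)}{c_r(P)} .
\]
If $g$ is a polynomial and $\A g$ is constant, then $\A g=0$ and $P|\nabla g|^2=-P(g\A g)=0$. Hence $1$ and the components of $\tau$ are linearly independent, and $c_r(P)>0$.

\section{Moment Control for Non-Gaussian Targets}\label{sec:results}

\subsection{Convergence of Moments}

\begin{theorem}\label{thm:main}
Suppose that $u$ is $L$-Lipschitz and satisfies \textup{(D$_2$)}, and let $\lambda$ be the log-Sobolev constant of $P$. Let $r\ge2$ and let $Q$ be any probability measure with $Q|x|^r<\infty$.
\begin{enumerate}
\item[(a)] With an absolute constant $C$,
\begin{equation}\label{eq:main}
W_2(Q,P)\le \frac{C\lambda L\,D}{\sqrt{m(r+D)}}+\sqrt{\frac{6D}{m}\,\theta_r(Q)} .
\end{equation}
\item[(b)] Let $\Sigma$ be symmetric positive definite and let $\varepsilon$ be the Lipschitz constant of $u(x)+\Sigma^{-1}x$. For $1\le k\le\bar r$,
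\begin{align*}
M_k(Q,P)&\le K\big\{\PSD_k(Q)+\varepsilon\,(r^{-1/2}+\theta_r(Q))\big\},\\
\PSD_k(Q)&\le K\big\{M_k(Q,P)+\varepsilon\,(r^{-1/2}+\theta_r(Q))\big\},
\end{align*}
where $K$ depends only on $k,d,m,B,L,\lambda$ and $\Sigma$. If $\varepsilon=0$, then $K^{-1}M_k\le\PSD_k\le KM_k$ for every $k\ge1$ and every $Q$ with $Q|x|^k<\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The case $\varepsilon=0$ is that of a Gaussian target, and it recovers Proposition~1 of \citet{SSDS}. The right side of \eqref{eq:main} also bounds the error in the mean and in the standard deviation along every direction.

The first term of \eqref{eq:main} has the correct order in both $r$ and $d$. Let $\mathcal C_\varepsilon$ be the class of targets on $\R^d$ with $\|\nabla^2\log p(x)+I\|_{\mathrm{op}}\le\varepsilon$ for all $x$, and let $\asymp$ denote equality up to absolute constants.

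\begin{theorem}\label{thm:sharp}
For all $d\ge1$, $r\ge2$ and $0\le\varepsilon\le1/2$,
\[
\sup_{P\in\mathcal C_\varepsilon}\ \sup_{Q\in\Z_r(P)}W_2(Q,P)\asymp\frac d{\sqrt{r+d}},
\qquad
\sup_{P\in\mathcal C_\varepsilon}\ \sup_{Q\in\Z_r(P)}M_1(Q,P)\asymp\frac{\varepsilon\,d}{\sqrt{r+d}} .
\]
\end{theorem}

This is proved in Appendix~\ref{app:sharp}. In the worst case, then, raising the order gains only a constant factor until $r$ is comparable with $d$.

\subsection{Smoothness and Tails}

In fixed dimension, the Lipschitz assumption can be dropped and additional smoothness improves the rate.

\begin{theorem}\label{thm:smooth}
Assume \textup{(D$_a$)} with $a\ge1$ and \textup{(S$_s$)}, and fix $k\ge1$. There are a constant $K$ and a sequence $\epsilon_r\to0$ such that, for all $r\ge k+2$ and all $Q$,
\[
M_k(Q,P)\le\epsilon_r+K\theta_r(Q).
\]
If $a>1$, one can take $\epsilon_r=Kr^{-s(1-1/a)}$, with $K$ depending only on $k$, $d$, the parameters in the two conditions and the Poincar\'e constant of $P$. For $a=2$, this last statement is false with any exponent larger than $s/2$.
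\end{theorem}

The proof is in Appendix~\ref{app:smooth}. It follows that the family of all PSDs determines exactly the convergence of moments.

\begin{corollary}\label{cor:top}
Assume \textup{(D$_1$)} and \textup{(S$_1$)}, and let $Q_1,Q_2,\dots$ have finite moments of all orders. Then $\PSD_r(Q_j)\to0$ for every $r$ if and only if $M_k(Q_j,P)\to0$ for every $k$.
\end{corollary}

\begin{proof}
For the forward direction let $j\to\infty$ and then $r\to\infty$ in Theorem~\ref{thm:smooth}. Conversely, $P$ has an exponential moment, so convergence of all moments gives weak convergence to $P$ with uniformly integrable powers of $|x|$. Since $\tau$ is continuous and of polynomial growth, $Q_j\tau\to P\tau=0$.
\end{proof}

The next result, proved in Appendix~\ref{app:limits}, shows that an error term is needed for every non-Gaussian target with $a>1$, that the threshold $a=1$ is exact, and that (D$_2$) cannot be omitted from Theorem~\ref{thm:main}.

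\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Assume \textup{(D$_a$)} with $a>1$ and \textup{(S$_1$)}. If, for some $r$, every $Q\in\Z_r(P)$ has the same mean as $P$, then $P$ is Gaussian.
\item[(b)] Let $0<a<1$ and $p(x)\propto\exp\{-(1+x^2)^{a/2}\}$ on $\R$. Some $Q\in\bigcap_r\Z_r(P)$ has a different mean from $P$.
\item[(c)] There is a target on $\R^2$ with a Lipschitz score and a log-Sobolev inequality such that $\sup_{Q\in\Z_r(P)}Q(\{x_0\})=1$ for every $r$ and every $x_0$.
\end{enumerate}
\end{proposition}

\subsection{The Bayesian Big Data Regime}

In applications $r$ is small and the number $N$ of observations is large. After centring at the mode and a linear change of parameter, write the posterior density as proportional to $\exp\{-NU_N(y)\}$, where $U_N(0)=0$, $\nabla U_N(0)=0$ and $\nabla^2U_N(0)=I$. Let $P_N$ be the law of the standardised parameter $x=\sqrt N\,y$. PSD and moments are computed in the variable $x$. We assume the following.
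\begin{itemize}
\item[(B1)] $U_N\in C^{r+2}$, and $U_N\to U$ locally uniformly together with all derivatives up to order $r+2$.
\item[(B2)] There is $m>0$ such that $y\cdot\nabla U_N(y)\ge m|y|^2$ for $|y|\le1$, and $y\cdot\nabla U_N(y)\ge m(|y|+|\nabla U_N(y)|)$ for $|y|\ge1$.
\end{itemize}
For log-concave posteriors (B2) follows from (B1). Indeed, convexity gives $y\cdot\nabla U_N(y)\ge U_N(y)\ge c\min(|y|^2,|y|)$ with $c>0$ independent of $N$, and also $|\nabla U_N(y)|\le y\cdot\nabla U_N(y)+\max_{|v|=1}U_N(v)$.

\begin{theorem}\label{thm:bvm}
Fix $r\ge2$ and assume \textup{(B1)} and \textup{(B2)}. There is a constant $K$, independent of $N$ and $Q$, with the following properties.
\begin{enumerate}
\item[(a)] For $1\le k<\bar r$, every $N$ and every $Q$,
\[
M_k(Q,P_N)\le K\big\{\PSD_r(Q)+N^{-(\bar r-k)/2}\big\}.
\]
\item[(b)] Suppose that $U$ is not quadratic. For $1\le k\le\bar r$ and all large $N$, there is $Q_N\in\Z_r(P_N)$ with $M_k(Q_N,P_N)\ge K^{-1}N^{-(\bar r-k)/2}$.
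\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bvm}. The rate is exact for each non-quadratic $U$, and an odd order has the same rate as the even order below it.

The case $k=\bar r$ of part (b) shows that the Gaussian result is unstable at the top even order. Although $P_N$ tends to a Gaussian, a distribution with $\PSD_2=\PSD_3=0$ can have standardised second moments whose error stays bounded away from zero. With $r=4$, a zero discrepancy guarantees errors $O(N^{-3/2})$ in the mean and $O(N^{-1})$ in the covariance. This does not contradict the Bernstein--von Mises corollary of \citet{SSDS}, which concerns the Gaussian limit itself.

\subsection{Goodness-of-Fit Testing}

Given $n$ independent draws from $Q$, the asymptotic test of \citet{SSDS} rejects when $n$ times the U-statistic for $\PSD_r^2$ exceeds a fixed quantile of $\sum_i\hat\omega_i(Z_i^2-1)$. Here the $Z_i$ are independent standard normal variables and the $\hat\omega_i$ are the eigenvalues of the sample covariance of $\tau$.

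\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $Q|x|^{2r}<\infty$ and that $W_2(Q,P)$ exceeds the first term on the right of \eqref{eq:main}. Then the power of this test tends to one as $n\to\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $\PSD_r(Q)>0$. Almost surely the U-statistic converges to $\PSD_r(Q)^2$, while the threshold stays bounded because the sample covariance converges.
\end{proof}

\section{Examples}\label{sec:ex}

We check the conditions for the non-Gaussian models that \citet{SSDS} studied numerically.

The Gaussian--Bernoulli restricted Boltzmann machine is a finite mixture of Gaussians with a common covariance $\Sigma$. Its score differs from $-\Sigma^{-1}x$ by a bounded function with bounded derivatives of all orders. Logistic regression has the same property under a Gaussian prior or under independent two-component Gaussian scale mixture priors. Theorem~\ref{thm:main} applies to these targets, and Theorem~\ref{thm:smooth} applies with every $s$. The undetected error in any fixed moment therefore decays faster than every power of $r$.

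The bimodal posterior used to tune stochastic gradient Langevin dynamics is a finite Gaussian mixture with unequal covariances. Its score is a convex combination of Gaussian scores, so (D$_2$) holds. Its derivatives grow polynomially, so Theorem~\ref{thm:smooth} again applies with every $s$.

Consider well-specified logistic regression with a Gaussian prior and bounded i.i.d.\ covariates whose second moment matrix is nonsingular. Consistency of the mode and the uniform law of large numbers give (B1) almost surely, and convexity gives (B2). The limit $U$ grows linearly, so both parts of Theorem~\ref{thm:bvm} apply.

The Rosenbrock target violates (D$_a$) for every $a$ and is not covered.

\section{Conclusion}\label{sec:conc}

PSD controls moments for a broad class of non-Gaussian targets, up to an error that decreases with the polynomial order and with the amount of data. A user who wants a worst-case guarantee for the $k$th posterior moments should choose an even order larger than $k$. The distributions in Theorem~\ref{thm:bvm}(b) contain rare, distant outliers, so a lower order may still be adequate for a particular sampler.

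Several questions remain. We have not estimated $c_r(P)$, and high orders can be costly in variance \citep{Nguyen26}, so the results do not prescribe $r$ as a function of the number of draws. We do not claim that the factor $\lambda L$ in \eqref{eq:main} is optimal, nor the exponent of Theorem~\ref{thm:smooth} when $a\ne2$. The constants in Theorems~\ref{thm:smooth} and~\ref{thm:bvm} depend on the dimension.

\appendix

\section{Preliminary Lemmas}

The first lemma reduces bounds for general $Q$ to bounds on $\Z_r(P)$.

\begin{lemma}\label{lem:mix}
Suppose that $P\in\Z_r(P)$, $c_r(P)>0$ and $\theta=\theta_r(Q)<\infty$. There is a probability measure $Q'\le2P$ with $\tilde Q=(Q+\theta Q')/(1+\theta)\in\Z_r(P)$. For every $f$ integrable under $P$ and $Q$,
\begin{equation}\label{eq:mix}
|Qf-Pf|\le(1+\theta)|\tilde Qf-Pf|+\theta P|f| .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $z=Q\tau\ne0$. The functional $\beta\cdot\tau-t\mapsto-c_r(P)\,\beta\cdot z/|z|$ has norm at most one on a subspace of $L^1(P)$. By the Hahn--Banach theorem there is $w$ with $|w|\le1$, $Pw=0$ and $P(w\tau)=-z/\theta$. Take $Q'=(1+w)P$. Then $\tilde Q\tau=0$ and $Q-P=(1+\theta)(\tilde Q-P)-\theta wP$.
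\end{proof}

\begin{lemma}\label{lem:mom}
Assume \textup{(D$_a$)} with $a\ge1$, and let $Q\in\Z_r(P)$ with $r\ge2$. Then $Q|x|^a\le D/m$, and
\[
(Q|x|^q)^{a/q}\le(D+q+1)/m\qquad\text{for }0<q\le\bar r-2+a .
\]
\end{lemma}

\begin{proof}
For $1\le j\le r/2$ we have $\A|x|^{2j}\le2j|x|^{2j-2}(D+2j-2-m|x|^a)$. With $q_j=2j-2+a$, integration gives $mQ|x|^{q_j}\le(D+2j-2)Q|x|^{2j-2}<\infty$. By Jensen's inequality, $(Q|x|^{q_j})^{a/q_j}\le(D+2j-2)/m$. Take $j=1$ for the first claim. For the second take the least $j$ with $q_j\ge q$, which satisfies $2j-2\le q+1$.
\end{proof}

For a Schwartz function $\varphi$ define the smoothed residual
\begin{equation}\label{eq:E}
E(y)=\int\A_x\{\varphi(y-x)\}\,Q(dx).
\end{equation}
We say that $\varphi$ has bandwidth $\Omega$ if $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$ vanishes for $|\xi|>\Omega$.

\begin{lemma}\label{lem:res}
Assume \textup{(D$_a$)} with $a>1$ and $m=1$. Suppose that $|u(x)|\le H(1+|x|^q)$, where $H\ge1$ and $q\ge2$ is an integer, and put $\omega(y)=1+\sum_i|y[i]|^q$. Let $r\ge\max(D,8q)$ and $Q\in\Z_r(P)$. If $\varphi$ has bandwidth $\Omega=r/\{70(2r)^{1/a}\}$, then
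\[
\int\omega|E|\le C_qH\,(2/3)^r\int\omega|\varphi| ,
\]
where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
Put $n=\lfloor r/2\rfloor$ and $R=(2r)^{1/a}\le2r$. Let $\partial_1,\dots,\partial_{n+1}$ be derivatives along arbitrary unit vectors, and write $\partial_S=\prod_{j\in S}\partial_j$. Bernstein's inequality \citep[Chapter~11]{Boas}, applied along lines, gives $\|\partial_jf\|_1\le\Omega\|f\|_1$ for Schwartz functions $f$ of bandwidth $\Omega$. Multiplication by a polynomial $w$ preserves bandwidth, and
\[
w\,\partial_1\cdots\partial_{n+1}\varphi=\sum_{S}(-1)^{|S|}\partial_{S^c}\{(\partial_Sw)\varphi\}.
\]
Taking $w=y[i]^q$ gives
\[
\|w\,\partial_1\cdots\partial_{n+1}\varphi\|_1
\le\sum_{j=0}^q\binom{n+1}j\frac{q!}{(q-j)!}\Omega^{n+1-j}\|y[i]^{q-j}\varphi\|_1
\le\Omega^{n+1}\int\Big(|y[i]|+\frac{n+1}\Omega\Big)^q|\varphi| .
\]
Since $(n+1)/\Omega\le140r$ and $d\le r$, it follows that
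\begin{equation}\label{eq:bern}
\int\omega\,|\partial_1\cdots\partial_{n+1}\varphi|\le C_qr^{q+1}\Omega^{n+1}\int\omega|\varphi| .
\end{equation}

Fix $y$, let $G(x)=\varphi(y-x)$, and let $T$ be the Taylor polynomial of $G$ of degree $n$ at zero. As $Q\A T=0$, we have $E(y)=Q\A(G-T)$. Moreover,
\[
\A(G-T)(x)=\int_0^1\Big\{\frac{(1-t)^{n-2}}{(n-2)!}(x\cdot\nabla)^{n-1}\Delta G+\frac{(1-t)^{n-1}}{(n-1)!}(x\cdot\nabla)^n(u(x)\cdot\nabla)G\Big\}(tx)\,dt,
\]
where $x$ and $u(x)$ are treated as fixed directions. Both terms contain $n+1$ derivatives of $\varphi$, evaluated at $y-tx$. Integrate in $y$, using \eqref{eq:bern} and $\omega(y)\le2^q(1+|x|^q)\,\omega(y-tx)$. This gives
\[
\int\omega|E|\le C_qr^{q+1}\frac{\Omega^{n+1}}{n!}\,Q\big\{(1+|x|^q)(dn|x|^{n-1}+|u(x)||x|^n)\big\}\int\omega|\varphi| .
\]
Only moments of order $j\le n+2q\le\bar r-1$ are needed, and $Q|x|^j\le R^j$ for these by Lemma~\ref{lem:mom}. The factor in front of $\int\omega|\varphi|$ is therefore at most $C_qHr^{3q+4}(\Omega R)^n/n!$. Finally $\Omega R=r/70$ and $n\ge r/3$, so $(\Omega R)^n/n!\le(3e/70)^n\le8^{-n}\le2^{-r}$.
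\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Part (a) when the discrepancy is zero}

Let $Q\in\Z_r(P)$. A dilation leaves $\lambda L$ and $D$ unchanged, so we may take $m=1$. Condition (D$_2$) then gives $L\ge1$ and, evaluated at the unit vector parallel to $u(0)$, $|u(0)|\le B+L$. Applying \eqref{eq:OV} to a translate of $P$ shows that $\lambda L\ge1$.

By Lemma~\ref{lem:mom}, $W_2(Q,P)\le2\sqrt D$, which suffices if $r<\max(D,16)$. Assume from now on that $r\ge\max(D,16)$. Then $|u(x)|\le L(2r+|x|)$, so Lemma~\ref{lem:res} applies with $a=q=2$, $H=3Lr$ and $\Omega=\sqrt r/(70\sqrt2)$.

\emph{Smoothing.} Fix a Schwartz probability density $\varphi_0$ on $\R$ of bandwidth one, for instance the normalised square of a real Schwartz function of bandwidth $1/2$. Fourier inversion gives $\varphi_0\le1$. With $\sigma=\sqrt d/\Omega$, the density $\varphi(z)=\prod_i\sigma^{-1}\varphi_0(z[i]/\sigma)$ has bandwidth $\Omega$ and satisfies
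\[
\varphi\le r^r,\qquad \int|z|^2\varphi(z)\,dz\le Cd^2/r .
\]
Let $\rho=Q*\varphi$, identified with its density. Then $W_2(Q,\rho)\le Cd/\sqrt r$.

\emph{The test function.} Put $\ell=\log(1+\rho/p)$. Since $P|x|^2\le r$, the ball of radius $\sqrt{2r}$ has $P$-mass at least $1/2$, so it contains a point where $p\ge\frac12(2\sqrt{2r})^{-d}$. Integrating the bound on $u$ from that point gives $-\log p(y)\le CLr^2(1+|y|^2)$. As $\rho\le r^r$, we obtain $0\le\ell(y)\le CLr^2(1+|y|^2)$. By Lemma~\ref{lem:res},
\begin{equation}\label{eq:lE}
\int\ell\,|E|\le CL^2r^4(2/3)^r\le CL^2/r .
\end{equation}

\emph{The energy estimate.} We have $E=\nabla\cdot J$, where
\[
J(y)=\int\{\nabla\varphi(y-x)-u(x)\varphi(y-x)\}\,Q(dx).
\]
Since $(\rho+p)\nabla\ell=\nabla\rho-u\rho$, this can be written as
\[
J=(\rho+p)\nabla\ell+v,\qquad v(y)=\int\{u(y)-u(x)\}\varphi(y-x)\,Q(dx).
\]
By Cauchy--Schwarz, $|v(y)|^2\le L^2\rho(y)\int|y-x|^2\varphi(y-x)\,Q(dx)$. Hence
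\begin{equation}\label{eq:v}
\int\frac{|v|^2}{\rho+p}\le\frac{CL^2d^2}r .
\end{equation}
Let $\chi_j\uparrow1$ be smooth, nonnegative, compactly supported functions with $\|\nabla\chi_j\|_\infty\to0$. Integration by parts gives
\[
\int\chi_j(\rho+p)|\nabla\ell|^2=-\int\chi_j\,v\cdot\nabla\ell-\int\chi_j\,\ell E-\int\ell\,J\cdot\nabla\chi_j .
\]
The last integral tends to zero because $(1+|y|^2)|J|$ is integrable. Use $|v\cdot\nabla\ell|\le\frac12(\rho+p)|\nabla\ell|^2+\frac12|v|^2/(\rho+p)$, together with \eqref{eq:lE} and \eqref{eq:v}, and let $j\to\infty$. The result is
\[
\int(\rho+p)|\nabla\ell|^2\le CL^2d^2/r .
\]

\emph{Conclusion.} The probability measure $\nu=(\rho+P)/2$ has $\nabla\log(d\nu/dP)=\nabla\ell$, so \eqref{eq:OV} gives $W_2(\nu,P)\le C\lambda Ld/\sqrt r$. Leaving half of the mass in place shows that $W_2(\rho,\nu)\le2^{-1/2}W_2(\rho,P)$. The triangle inequality then gives $W_2(\rho,P)\le4W_2(\nu,P)$. Therefore $W_2(Q,P)\le C\lambda Ld/\sqrt r$, which implies \eqref{eq:main} because $r\ge D\ge d$.

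\subsection{Part (a) in general}

With $\theta$, $Q'$ and $\tilde Q$ as in Lemma~\ref{lem:mix}, Lemma~\ref{lem:mom} gives
\[
W_2(Q,\tilde Q)^2\le\frac{2\theta}{1+\theta}\big(Q|x|^2+Q'|x|^2\big)\le2\theta\big(\tilde Q|x|^2+2P|x|^2\big)\le\frac{6\theta D}m .
\]
Apply the previous case to $\tilde Q$ and use the triangle inequality.

\subsection{Part (b)}

Write $u=u_0+w$ with $u_0(x)=u(0)-\Sigma^{-1}x$, and let $\A_0=\Delta+u_0\cdot\nabla$. In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i^2$, we have $\A_0x^\alpha=-(\sum_i\alpha_i\sigma_i^{-2})x^\alpha$ plus terms of lower degree. Thus $\A_0$ is a bijection of $\Pi_k$ modulo constants. It and its inverse are bounded by $K$ in the Euclidean norm of the coefficients.

For $g\in\Pi_k$ with coefficient norm at most one,
\[
Q\A g=(Q-P)\A_0g+(Q-P)f,\qquad f=w\cdot\nabla g .
\]
The supremum of $|Q\A g|$ over such $g$ is $\PSD_k(Q)$, and that of $|(Q-P)\A_0g|$ lies between $K^{-1}M_k$ and $KM_k$. If $\varepsilon=0$ then $f=0$, and the proof is complete for every $k$.

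In general $f(0)=0$ and $|\nabla f|\le K\varepsilon(1+|x|^{k-1})$. If $\bar r\ge2k$, apply Cauchy--Schwarz under an optimal coupling of $\tilde Q$ and $P$. By Lemma~\ref{lem:mom} and part (a),
\[
|\tilde Qf-Pf|\le K\varepsilon W_2(\tilde Q,P)\le K\varepsilon r^{-1/2}.
\]
If $k\le\bar r<2k$, the final bound follows directly from Lemma~\ref{lem:mom}, since $r\le2k$. Now \eqref{eq:mix} gives $|Qf-Pf|\le K\varepsilon(r^{-1/2}+\theta)$, which proves both inequalities. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

After translating its mode to the origin, a target in $\mathcal C_\varepsilon$ satisfies Theorem~\ref{thm:main} with $B=0$, $m=1/2$, $L=3/2$ and $\lambda\le2$. This gives the upper bound for $W_2$. For $Q\in\Z_r(P)$ we have $Qu=Pu=0$, and $x+u(x)$ is $\varepsilon$-Lipschitz. Hence $M_1(Q,P)\le\varepsilon W_2(Q,P)$, which gives the other upper bound.

For the lower bounds let $\gamma=\mathcal N(0,I)$, $n=r+d$ and $\delta=d/(80\sqrt n)$. We match the moments of $\gamma$ on a $\delta$-separated set, and then change the target without changing its score on that set.

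\subsection{Exact moment matching on a lattice}

\begin{lemma}\label{lem:lat}
There are a lattice $\Lambda\subset\R^d$ with minimum distance at least $\delta$ and a probability measure $Q$ on $\Lambda$, with finite moments of all orders, such that $Qf=\gamma f$ for all $f\in\Pi_n$.
\end{lemma}

\begin{proof}
There is a lattice $\Lambda_0$ such that it and its dual both have minimum distance at least $\sqrt d/9$. For $d=1$ take $\mathbb Z$. For $d\ge2$, the expected number of nonzero points of a Haar-random lattice of covolume one in a ball equals the volume of the ball \citep{Siegel}, and the dual lattice has the same law. A ball of radius $\sqrt d/9$ has volume at most $(2\pi e/81)^{d/2}<1/2$, so a union bound gives $\Lambda_0$.

Let $\Lambda=\frac\pi{27}\sqrt{d/n}\,\Lambda_0$. Its minimum distance is at least $\delta$, and that of $\Xi=2\pi\Lambda^*$ is at least $6\sqrt n$. Let $\nu$ give each point of $\Lambda$ a mass equal to the covolume of $\Lambda$ times the density of $\gamma$ at that point. For a polynomial $f$, Poisson summation gives $\nu f=\sum_{\xi\in\Xi}\gamma(fe^{i\xi\cdot x})$.

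Write $\|\cdot\|_t$ for the $L^t(\gamma)$ norm. By the Hermite generating function, the projection of $e^{i\xi\cdot x}$ onto $\Pi_{4n}$ has squared norm $e^{-|\xi|^2}\sum_{j\le4n}|\xi|^{2j}/j!\le16^ne^{-|\xi|^2/2}$. For $j\ge1$, a volume comparison shows that at most $(2j+3)^d\le5^{jn}$ points of $\Xi$ satisfy $j\le|\xi|/(6\sqrt n)<j+1$. Hence
\begin{equation}\label{eq:quad}
|\nu f-\gamma f|\le4^n\sum_{j\ge1}(5e^{-9})^{jn}\,\|f\|_2\le400^{-n}\|f\|_2\qquad(f\in\Pi_{4n}).
\end{equation}

Now let $f\in\Pi_n$ with $\|f\|_2=1$. Hypercontractivity gives $\|f\|_t\le(t-1)^{n/2}$ for $t\ge2$ \citep[Chapter~5]{Janson}, so $\|f^2\|_2\le3^n$ and $\|f^4\|_2\le49^n$. By \eqref{eq:quad}, $\nu(f^2)\ge1/2$ and $\nu(f^4)\le2\cdot9^n$. H\"older's inequality yields
\[
\nu|f|\ge\nu(f^2)^{3/2}\,\nu(f^4)^{-1/2}\ge3^{-n}/4\ge|\gamma f-\nu f| .
\]
Thus $\gamma-\nu$ has norm at most one as a functional on $\Pi_n\subset L^1(\nu)$. By the Hahn--Banach theorem there is $w$ with $|w|\le1$ and $\gamma f-\nu f=\nu(wf)$ on $\Pi_n$. Take $Q=(1+w)\nu$.
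\end{proof}

\subsection{Perturbing the target}

Let $\Lambda^+$ be the set of points within distance $\delta/10$ of $\Lambda$. We claim that
\begin{equation}\label{eq:balls}
P(\Lambda^+)\le1/2\qquad\text{for every }P\in\mathcal C_{1/2}.
\end{equation}
Indeed, $p(x+v)\ge p(x)\exp\{u(x)\cdot v-|v|^2\}$. Let $z\in\Lambda$ and $|x-z|\le\delta/10$, and write $\mathcal B(z,t)$ for the open ball. Integrating over $|v|<\delta/4$ and using Jensen's inequality gives
\[
P\{\mathcal B(z,\delta/2)\}\ge p(x)\,e^{-\delta^2/16}\,\mathrm{vol}\,\mathcal B(0,\delta/4).
\]
Integrating over $x$ shows that $P\{\mathcal B(z,\delta/10)\}\le(2/5)^de^{\delta^2/16}P\{\mathcal B(z,\delta/2)\}$. The factor is below $1/2$ because $\delta^2\le d$, and the larger balls are disjoint. This proves \eqref{eq:balls}.

The measure $Q$ of Lemma~\ref{lem:lat} lies in $\Z_r(\gamma)$, and \eqref{eq:balls} gives $W_2(Q,\gamma)\ge\delta/20$. This is the first lower bound.

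Next fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$, and put
\[
\psi(x)=\sum_{z\in\Lambda}(x-z)[1]\,\chi\big(100|x-z|^2/\delta^2\big).
\]
The summands have disjoint supports. We have $\nabla\psi=e_1$ on $\Lambda$ and $\partial\psi/\partial x[1]\le\mathbf 1_{\Lambda^+}$. Also $\|\nabla^j\psi\|_{\mathrm{op}}\le C_j\delta^{1-j}$, with $C_j$ depending only on $j$. For $\zeta\ge0$ let $P_\zeta$ have score
\begin{equation}\label{eq:pert}
u_\zeta(x)=-x+\zeta\{e_1-\nabla\psi(x)\}.
\end{equation}
On $\Lambda$ this equals the score of $\gamma$, so $Q\in\Z_r(P_\zeta)$. If $\zeta\le\varepsilon\delta/C_2$ then $P_\zeta\in\mathcal C_\varepsilon$. In that case $P_\zeta u_\zeta=0$ and \eqref{eq:balls} give $P_\zeta x[1]\ge\zeta/2$. Since $Q$ has mean zero,
\begin{equation}\label{eq:shift}
M_1(Q,P_\zeta)\ge\zeta/2 .
\end{equation}
The choice $\zeta=\varepsilon\delta/C_2$ completes the proof. \qed

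\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

We need a standard type of estimate for the Poisson equation, which we prove in order to track the constants.

\begin{lemma}\label{lem:pois}
Assume \textup{(D$_a$)} with $a\ge1$ and \textup{(S$_s$)}. Let $h$ be a monomial of degree at most $k$ and put $\bar h=h-Ph$. The equation $\A g=\bar h$ has a unique solution in the Sobolev space $H^1(P)$ with $Pg=0$. It satisfies $|g|\le K(1+|x|^j)$ with $j=\max(1,k+2-a)$. It is $C^{s+1}$, and its derivatives up to that order are bounded by $K(1+|x|)^K$. The constant $K$ has the dependence stated in Theorem~\ref{thm:smooth}.
\end{lemma}

\begin{proof}
The Poincar\'e inequality and the Lax--Milgram theorem give a unique weak solution, with $Pg^2\le K$. The coefficients are locally $C^{s-1,1/2}$, so $g\in C^{s+1}$ by interior regularity. This and the interior estimates below are in \citet[Chapters~6 and~8]{GT}.

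By (D$_a$), there are $R,K_1\le K$ with $K_1\A|x|^j\le-|\bar h|$ for $|x|\ge R$. Lemma~\ref{lem:mom} and the bound on $u$ give $p\ge1/K$ on $\{|x|\le2R\}$. The interior $L^2$--$L^\infty$ estimate then gives $|g|<K_2$ on $\{|x|\le R\}$ for some $K_2\le K$.

For either sign, $f=\pm g-K_2-K_1|x|^j$ is negative on this ball and satisfies $\A f\ge0$ outside it. Testing with $f_+\in H^1(P)$ gives $P|\nabla f_+|^2=-P(f_+\A f)\le0$. Hence $f_+=0$, which is the bound on $g$.

Finally, rescale the ball of radius $(1+|x|)^{-b}$ about $x$ to unit size. The rescaled drift has $C^s$ norm at most $K$, so the interior Schauder estimates give the bounds on the derivatives at $x$.
\end{proof}

By \eqref{eq:mix}, it suffices to bound $\sup_{Q\in\Z_r(P)}|Q\bar h|$ for each such $h$. Lemma~\ref{lem:mom} bounds this supremum by $K$ for all $r\ge k+2$, so only large $r$ matter. After a dilation we may take $m=1$.

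Fix a real Schwartz function $\phi$ of bandwidth one with $\hat\phi=1$ near zero. It has integral one, and all its other moments vanish. For $\Omega\ge1$ put $\varphi(z)=\Omega^d\phi(\Omega z)$ and $g_\Omega(x)=\int g(y)\varphi(y-x)\,dy$. Then
\[
\A g_\Omega(x)=\int\big[\bar h(x+z)+\{u(x)-u(x+z)\}\cdot\nabla g(x+z)\big]\varphi(z)\,dz .
\]
The bracket equals $\bar h(x)$ at $z=0$, and it is $C^s$ in $z$ with derivatives of polynomial growth. Taylor's theorem gives $|\A g_\Omega-\bar h|\le K\Omega^{-s}(1+|x|)^K$. Also $Q\A g_\Omega=\int gE$, with $E$ as in \eqref{eq:E}. For $r\ge K$ and $Q\in\Z_r(P)$, Lemma~\ref{lem:mom} therefore yields
\begin{equation}\label{eq:comm}
|Q\bar h|\le K\Omega^{-s}+\int|gE| .
\end{equation}

\emph{The case $a>1$.} Choose $\Omega$ as in Lemma~\ref{lem:res}, with $q$ large enough to cover the growth of $u$ and $g$. The last term of \eqref{eq:comm} is at most $K(2/3)^r$, so $|Q\bar h|\le Kr^{-s(1-1/a)}$.

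\emph{The case $a=1$.} Let $Q_j\in\Z_{r_j}(P)$ with $r_j\to\infty$. By Lemma~\ref{lem:mom}, a subsequence converges against all continuous functions of polynomial growth to some $Q\in\bigcap_r\Z_r(P)$, and $Q$ has an exponential moment. The function $F(\xi)=Q\A e^{-i\xi\cdot x}$ is then holomorphic in a complex neighbourhood of $\R^d$, and its Taylor coefficients at zero all vanish. Thus $F=0$ and $\hat E=F\hat\varphi=0$ for every $\Omega$. Letting $\Omega\to\infty$ in \eqref{eq:comm} gives $Q\bar h=0$. As the sequence was arbitrary, the supremum tends to zero.

\emph{Optimality for $a=2$.} Fix $d$, take $r$ so large that $\delta\le1$, and set $\zeta=\delta^s/(2C_2)$ in \eqref{eq:pert}. These targets lie in $\mathcal C_{1/2}$, so their Poincar\'e constants are at most $2$. They satisfy (D$_2$) and (S$_s$) with parameters independent of $r$. By \eqref{eq:shift}, the error in the mean is at least a constant multiple of $r^{-s/2}$. \qed

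\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

(a) Suppose that $x[i]$ is not in the span of $1$ and the components of $\tau$. The Hahn--Banach theorem gives $w$ with $|w|\le1$, $Pw=0$, $P(w\tau)=0$ and $P(w\,x[i])\ne0$. Then $(1+w)P\in\Z_r(P)$ has the wrong mean. The hypothesis therefore implies $x[i]-Px[i]=\A g_i$ for polynomials $g_i$. Lemma~\ref{lem:pois} with $k=1$ shows that $g_i$ grows more slowly than $|x|^2$, so $g_i$ is affine. Thus $Au(x)=x-Px$ for a constant matrix $A$, which is invertible because the right side is onto. Hence $u$ is affine and $P$ is Gaussian.

(b) We use the classical function behind Stieltjes' examples of indeterminate moment problems. Fix $a<\kappa<1$ and let $f(x)=\operatorname{Re}\exp(-e^{i\pi\kappa/2}|x|^\kappa)$. For $q\ge0$,
\[
\int_0^\infty x^qf(x)\,dx=\kappa^{-1}\,\Gamma\{(q+1)/\kappa\}\cos\{\pi(q+1)/2\}.
\]
As $f$ is even, it is orthogonal on $\R$ to all polynomials, whereas $\int|x|^{2-a}f\ne0$.

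For $t>0$ let $w$ be the primitive of $f(tx)/p(x)$ with $Pw=0$. It is bounded because $\kappa>a$, so $Q=(1+cw)P$ is a probability measure for small $c>0$. For every polynomial $g$,
\[
Q\A g=c\int w\,(pg')'=-c\int f(tx)g'(x)\,dx=0 .
\]
The function $S(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$ is even, continuous and asymptotic to $|x|^{2-a}/a$. Integration by parts gives $Qx=c\int S(x)f(tx)\,dx$. By dominated convergence, $t^{3-a}\int S(x)f(tx)\,dx\to a^{-1}\int|x|^{2-a}f$ as $t\to0$. So $Qx\ne0=Px$ for small $t$.

(c) In polar coordinates $(\varrho,\vartheta)$, take $p\propto e^{-V}$ with $V$ smooth and
\[
V=\varrho^2(2+\cos\psi),\qquad\psi=\vartheta-10\log\varrho,\qquad\text{for }\varrho\ge1 .
\]
The Hessian of $V$ is bounded. The map $(\varrho,\vartheta)\mapsto(\varrho/\sqrt{2+\cos\vartheta},\vartheta)$, followed by $(\varrho,\vartheta)\mapsto(\varrho,\vartheta+10\log\varrho)$, is bi-Lipschitz. It sends $\mathcal N(0,I/2)$ to a measure whose density is within constant factors of $p$. Log-Sobolev inequalities are preserved by Lipschitz maps and bounded perturbations \citep[Chapter~5]{BGL14}, so $P$ satisfies one.

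Suppose that $\A g$ is bounded above for a nonconstant polynomial $g$ with leading part $\varrho^nG(\vartheta)$. Letting $\varrho\to\infty$ with $\vartheta$ fixed and $\psi$ fixed modulo $2\pi$ gives
\[
nG(\vartheta)(4+2\cos\psi+10\sin\psi)-G'(\vartheta)\sin\psi\ge0\qquad\text{for all }\vartheta,\psi .
\]
Taking $\psi=0$ and $\psi=-\pi/2$ shows that $G'\ge6nG\ge0$. Periodicity forces $G=0$, a contradiction. Hence $\tau(\R^2)$ lies in no half-space, and its convex hull is the whole feature space. For any $t\in(0,1)$ there is thus a finitely supported $Q'$ with $(1-t)\tau(x_0)+tQ'\tau=0$, and $(1-t)\delta_{x_0}+tQ'\in\Z_r(P)$. \qed

\section{Proof of Theorem \ref{thm:bvm}}\label{app:bvm}

Put $\eta=N^{-1/2}$ and $n=\bar r$. We express all functions and measures in the variable $y=\eta x$, in which
\[
\A=\eta^2\Delta-\nabla U_N\cdot\nabla .
\]
By (B2), $P_N$ has exponential tails. Integration by parts along rays, with (B2), shows that $|y|^q|\nabla U_N|$ is $P_N$-integrable for every $q\ge0$. Hence $P_N\A g=0$ for $C^2$ functions $g$ whose derivatives grow polynomially.

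\subsection{Two estimates}

For $j\ge2$ let $\Psi_j(y)=|y|^{j-2}\,y\cdot\nabla U_N(y)\ge0$. Then $\A|y|^j=j(j+d-2)\eta^2|y|^{j-2}-j\Psi_j$. By (B2), $y\cdot\nabla U_N\ge2(j+d-2)\eta^2$ once $|y|\ge K\eta$. Therefore
\begin{equation}\label{eq:lyap}
\Psi_j\le K\eta^j-\tfrac2j\,\A|y|^j,\qquad\text{and in particular}\qquad P_N\Psi_j\le K\eta^j .
\end{equation}

Next let $h(y)$ be a homogeneous polynomial of degree $k$, and let $k\le l\le n$. By (B1), on the unit ball and uniformly in $N$,
\[
\nabla U_N(y)=y+\sum_{i=2}^{l-k+1}T_i(y)+O(|y|^{l-k+2}),
\]
where $T_i$ is homogeneous of degree $i$ and its coefficients converge as $N\to\infty$. The operator $\A_0=\eta^2\Delta-y\cdot\nabla$ sends $\eta^{j-|\alpha|}y^\alpha$ to $-|\alpha|\eta^{j-|\alpha|}y^\alpha$ plus terms of the same total degree in $(y,\eta)$ and lower degree in $y$. We can therefore solve successively
\[
\A_0G_k-\kappa_k\eta^k=-h,\qquad
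\A_0G_j-\kappa_j\eta^j=\sum_{i=2}^{j-k+1}T_i\cdot\nabla G_{j-i+1}\quad(k<j\le l)
\]
for numbers $\kappa_j$ and polynomials $G_j$ that are homogeneous of degree $j$ in $(y,\eta)$ and vanish at $y=0$. All coefficients converge as $N\to\infty$. Put
\[
G=\sum_{j=k}^lG_j,\qquad\mathcal R=h+\A G-\sum_{j=k}^l\kappa_j\eta^j .
\]
Terms of total degree at most $l$ cancel, so $|\mathcal R|\le K(|y|+\eta)^{l+1}$ for $|y|\le1$. For $|y|\ge1$ we have $|\mathcal R|\le K|y|^{l-1}(|y|+|\nabla U_N|)$. By (B2), on all of $\R^d$,
\begin{equation}\label{eq:R}
|\mathcal R|\le K(\eta^{l+1}+\Psi_{l+1}).
\end{equation}

\subsection{Part (a)}

Assume that $\PSD_r(Q)<\infty$ and take $l=n-1$. Since $|y|^n=\eta^n|x|^n$ is a polynomial of degree at most $r$, \eqref{eq:lyap} gives $Q\Psi_n\le K\eta^n\{1+\PSD_r(Q)\}$. As a polynomial in $x$, $G$ has coefficients of size $O(\eta^k)$, so $|Q\A G|\le K\eta^k\PSD_r(Q)$. By \eqref{eq:R},
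\[
|Qh-P_Nh|\le|Q\A G|+Q|\mathcal R|+P_N|\mathcal R|\le K\{\eta^k\PSD_r(Q)+\eta^n\}.
\]
Since $h(y)=\eta^kh(x)$, dividing by $\eta^k$ bounds the error in the moments of degree $k$. The same argument for lower degrees gives smaller bounds, which proves (a).

\subsection{Part (b)}

\emph{Choice of $h$.} We claim that, for some unit vector $v$ and $h(y)=(v\cdot y)^k$, the equation
\begin{equation}\label{eq:transport}
\nabla U\cdot\nabla g=h
\end{equation}
has no polynomial solution. Suppose instead that there is a solution for every $v$, normalised by $g(0)=0$. Condition (B2) passes to $U$, so along the flow $\dot y=-\nabla U(y)$ the norm $|y|$ decreases at rate at least $m\min(|y|,1)$. Integrating \eqref{eq:transport} along the flow gives $|g(y)|\le K(1+|y|^{k+1})$, so $g$ has degree at most $k+1$.

Let $T$ be the cubic term in the Taylor expansion of $U$ at zero. Comparing terms of degree at most $k+1$ in \eqref{eq:transport} gives
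\[
g(y)=\frac{(v\cdot y)^k}k-\frac{(v\cdot y)^{k-1}\,v\cdot\nabla T(y)}{k+1}.
\]
If $T\ne0$, let $v$ maximise $T$ on the unit sphere. Then $\nabla T(v)=\mu v$ and $\nabla^2T(v)v=2\mu v$ with $\mu>0$, so $\nabla g(tv)=t^{k-1}(1-\mu t)v$. This vanishes at $t=1/\mu$, where $h\ne0$, contradicting \eqref{eq:transport}. If $T=0$, then \eqref{eq:transport} gives $v\cdot\nabla U(y)=v\cdot y$ for all $v$ and $y$, so $U$ is quadratic. This proves the claim.

Fix such an $h$ and take $l=n$. As $N\to\infty$, $\mathcal R$ converges pointwise to $R=h-\nabla U\cdot\nabla G_\infty$ for some polynomial $G_\infty$. Put $F=(\nabla U\cdot\nabla y^\alpha)_{|\alpha|=r}$, and define $F_N$ in the same way from $U_N$. By the claim, $R$ is not a linear combination of the components of $F$. In particular, $R$ is not identically zero.

\emph{Choice of outliers.} We construct positive measures $\nu_N\to\nu$ on a fixed finite set $S$ such that $\nu R\ne0$ and, if $r$ is odd, $\nu_NF_N=0$. For even $r$, take a unit mass at a point where $R\ne0$.

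Let $r$ be odd. For a nonzero homogeneous polynomial $g$ of degree $r$, the function $\nabla U\cdot\nabla g=rg+o(|y|^r)$ takes both signs near zero. Hence the convex cone generated by the values of $F$ is the whole space. By linear algebra there is a finitely supported signed measure $\nu^{(0)}$ with $\nu^{(0)}F=0$ and $\nu^{(0)}R\ne0$. Enlarge its support to a finite set $S_0$ on which the values of $F$ span. Writing $-\sum_{y\in S_0}F(y)$ as a positive combination of values of $F$ produces a positive measure $\nu^{(1)}$ with finite support $S\supset S_0$ and $\nu^{(1)}F=0$.

For a suitable small $t$, the measure $\nu=\nu^{(1)}+t\nu^{(0)}$ has positive weights on $S$, with $\nu F=0$ and $\nu R\ne0$. Since $F(S)$ spans and $F_N\to F$ on $S$, changing the weights by $o(1)$ gives $\nu_N$ with $\nu_NF_N=0$.

\emph{Construction of $Q_N$.} Let
\[
Q=\frac{P_N+\eta^n\nu_N}{1+\eta^n\nu_N(S)} .
\]
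We have $\A x^\alpha=\eta^{-|\alpha|}(\eta^2\Delta y^\alpha-\nabla U_N\cdot\nabla y^\alpha)$. Thus $|Q\A x^\alpha|\le K$ for $|\alpha|\le n$. When $r$ is odd the same holds for $|\alpha|=n+1$, because $\nu_NF_N=0$. So $\PSD_r(Q)\le K$.

In the variable $x$, the function $\exp\{-NU_N(\eta x)\}$ converges locally uniformly to $e^{-|x|^2/2}$, and by (B2) it is dominated by $Ke^{-m|x|}$. The density and the features of $P_N$ therefore converge uniformly on the unit ball to those of $\mathcal N(0,I)$. The limiting features and the constant $1$ are linearly independent polynomials, so $\liminf_Nc_r(P_N)>0$. Hence $\theta=\theta_r(Q)\le K$ for large $N$.

Lemma~\ref{lem:mix} gives $Q_N=(Q+\theta Q')/(1+\theta)\in\Z_r(P_N)$ with $Q'\le2P_N$. By \eqref{eq:lyap} and \eqref{eq:R}, $P_N|\mathcal R|\le K\eta^{n+1}$. Since $G$ has degree at most $r$,
\[
Q_Nh-P_Nh=Q_N\mathcal R-P_N\mathcal R=\frac{\eta^n\{\nu R+o(1)\}}{1+\theta}+O(\eta^{n+1}).
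\]
Dividing by $\eta^k$ gives $M_k(Q_N,P_N)\ge K^{-1}\eta^{n-k}$ for all large $N$. \qed

\end{document}
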